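# Sharp Computational Thresholds for Causal Identification Width under Credal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the observational law is known only to lie in a credal set, an adjusted causal effect ranges over an interval. Its length $W$ is the robust identification width. We ask how narrow an interval can be certified in polynomial time, as a function of overlap. Let all propensities lie in $[\beta,\gamma]$, and put $\rho=(\gamma-\beta)/(\gamma+\beta)$. For credal sets given by linear constraints, distinguishing $W\le s$ from $W\ge c$ is NP-hard when

$$0<s<c<\frac{s+\rho}{1+\rho s},$$

and takes polynomial time for every other pair $s<c$. In particular, zero width can be recognized efficiently, while arbitrarily small width cannot be told apart from width $\rho$. For credal sets given as the convex hull of listed domains, we find a second, strictly smaller threshold, again with a matching algorithm and reduction. For the choice between a treatment and a known status quo, the least excess regret that an efficient rule can guarantee is $\rho$ without randomization and $\rho/2$ with it. The lower bounds assume only $\mathrm P\ne\mathrm{NP}$.

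**Keywords:** credal sets, causal inference, overlap, hardness of approximation, minimax regret

## 1 INTRODUCTION

Covariate adjustment turns an observational law into an interventional one. Mai et al. [2026] apply it to a credal set, that is, a convex set of candidate observational laws, and measure the resulting uncertainty by the robust identification width $W$. They show that positivity limits the size of $W$. Separately, they show that computing $W$ is NP-hard.

These results suggest a question: *does overlap also determine how accurately $W$ can be computed?* The existing reduction does not say. Its treatment is constant, its widths are below $1/(K-1)$ for $K$ strata, and its difficulty comes from constraints that couple conditional probability tables. If a polytope of joint laws is given explicitly and the treatment is constant, then $W$ is computed by linear programming. For such polytopes, any hardness has to come from variation in the propensity.

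One might expect good overlap to permit an approximation scheme, since it makes the adjustment formula well conditioned. It does not. Every nondegenerate propensity range creates a constant error that no efficient algorithm can remove, and we determine this error exactly.

The results come in three parts. First, Theorem 6 classifies every gap problem for linearly constrained credal sets, and Theorem 9 finds the effect size above which the sign of an average treatment effect can be certified. Second, Theorem 11 gives the threshold for mixtures of listed domains. Its reduction is more delicate, because no constraint may be placed on the mixture weights. Third, Theorem 13 shows that randomization exactly halves the regret attributable to limited computation.

## 2 RELATED WORK

**Causal effects over sets of observational laws.** The width and the decision framework come from Mai et al. [2026]. They observe that constraints on the joint law lead to a sum of fractions, and they suggest convex relaxations without giving a guarantee. Guo et al. [2022] optimize adjustment formulas over uncertainty sets induced by noisy covariates. Rahman et al. [2026] optimize effects over confidence sets built from intervals on conditional probabilities. We know of no earlier matching upper and lower approximation bounds for these problems.

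**Complexity of credal and fractional optimization.** Exact computation is NP-hard for credal trees [Mauá et al., 2013], counterfactual bounds [Zaffalon et al., 2023], and sums of linear ratios [Matsui, 1996]. These results do not identify an optimal approximation error. Our instances have only three variables, and the effect is identified at every law in the set.

**Sensitivity analysis.** Our linear relaxation is not a new bound. It consists of the inequalities of McCormick [1976], and it is the bound obtained when selection probabilities are unknown but bounded [Aronow and Lee, 2013; see also Tan, 2006]. We prove that its worst-case guarantee is optimal among polynomial-time algorithms.

**Hardness of approximation.** Encoding prover strategies as points of a polytope goes back to Feige and Lovász [1992] and Bellare and Rogaway [1995]. Our random-subset encoding and multi-query construction follow ideas of Feige [1998]. Bhaskara et al. [2012] use expansion to obtain a ratio version of Label Cover. We need a similar property, and obtain it by hiding each question in a tuple, in the manner of Moshkovitz [2014]. The regret bound uses the selector argument of Selman [1979].

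## 3 PRELIMINARIES

**Variables and overlap.** Treatment $X$ and outcome $Y$ are binary, and $Z\in[K]$ is a valid adjustment variable. For a law $P$, write

$$p_z=P(Z=z),\quad a_z=P(X=1,Y=1,Z=z),\quad b_z=P(X=1,Y=0,Z=z).$$

Fix rationals $0<\beta<\gamma\le1$. Every law considered satisfies $\beta p_z\le a_z+b_z\le\gamma p_z$ for all $z$. Taking $\gamma=1$ gives one-sided positivity.

**Causal estimand and width.** With the convention $0/0=0$,

$$\theta(P)=P(Y=1\mid \mathrm{do}(X=1))=\sum_z\frac{p_za_z}{a_z+b_z},\qquad \psi=2\theta-1 .$$

The width of a credal set $\mathcal P$ is $W=\max_{\mathcal P}\theta-\min_{\mathcal P}\theta=(\psi_{\max}-\psi_{\min})/2$.

**Credal sets.** The input is a nonempty rational polytope $\mathcal P$. In *constraint form*, it is given by linear equations and inequalities in the $4K$ cell probabilities, possibly with auxiliary variables. In *mixture form*, it is given as the convex hull of a list of laws, called domains. Mixture form is a special case of constraint form, with the weights as auxiliary variables.

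**The overlap curve.** Put

$$\rho=\frac{\gamma-\beta}{\gamma+\beta},\qquad T(t)=\frac{t+\rho}{1+\rho t}.$$

The map $T$ is an increasing, strictly concave bijection of $[-1,1]$. For $0\le t<1$ it satisfies $t<T(t)\le t+\rho$.

**Definition 1 (Gap Problem).** For fixed rationals $0\le s<c\le1$, the problem $\mathrm{Gap}(s,c)$ is to decide whether $W\le s$ or $W\ge c$, given that one of the two holds.

The reductions start from Label Cover, which is stated in Appendix A.

## 4 THE THRESHOLD UNDER LINEAR CONSTRAINTS

### 4.1 A LINEAR PROGRAMMING CERTIFICATE

Define

$$\theta^+(P)=\sum_z\min\Big\{\frac{a_z}{\beta},\,p_z-\frac{b_z}{\gamma}\Big\},\qquad \theta^-(P)=\sum_z\max\Big\{\frac{a_z}{\gamma},\,p_z-\frac{b_z}{\beta}\Big\},$$

and $\psi^\pm=2\theta^\pm-1$. These bounds would remain valid if a hidden confounder moved the propensity anywhere within $[\beta,\gamma]$.

**Lemma 2 (Envelope Bound).** *Every law satisfies $\psi\le\psi^+\le T(\psi)$ and $-\psi\le-\psi^-\le T(-\psi)$. Let $t\in(-1,1)$ and $m=(1+T(t))/2$. Then $(\psi,\psi^+)=(t,T(t))$ if and only if*

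$$a_z=\beta m\,p_z,\qquad b_z=\gamma(1-m)\,p_z\qquad\text{for all }z. \tag{1}$$

*Proof sketch.* Compare the two sides in one stratum and apply Jensen's inequality. See Appendix B.1. □

**Proposition 3 (Certified Width).** *The number $\widehat W=\max_{\mathcal P}\theta^+-\min_{\mathcal P}\theta^-$ is computed by two linear programs, and $W\le\widehat W\le T(W)$.*

*Proof.* The first program maximizes a sum of minima of linear functions, and the second minimizes a sum of maxima. By Lemma 2 and concavity,

$$W\le\widehat W\le\tfrac12\big[T(\psi_{\max})+T(-\psi_{\min})\big]\le T(W).\qquad\square \tag{2}$$

### 4.2 MATCHING HARDNESS

The next construction lets two formulas control the two ends of the effect interval separately.

**Proposition 4 (Two-Formula Construction).** *Fix rationals $t\in[0,1)$ and $\varepsilon>0$. From 3-CNF formulas $\varphi,\varphi'$, one can build in polynomial time a credal set such that:*

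*(i) $\psi_{\max}\ge T(t)$ if $\varphi$ is satisfiable, and $\psi_{\max}\le t+\varepsilon$ otherwise;*

*(ii) $-\psi_{\min}\ge T(t)$ if $\varphi'$ is satisfiable, and $-\psi_{\min}\le t+\varepsilon$ otherwise.*

*The set is cut out of the probability simplex by linear equations alone, and all its members have the same law of $Z$.*

*Proof sketch.* A satisfying assignment lets every stratum take an extreme propensity together with a deterministic outcome. Without one, the constraints force the strata to concentrate near their average. See Appendix B.2. □

The slack $\varepsilon$ cannot be removed at $t=0$, by the following result.

**Proposition 5 (Robust Point Identification).** *Whether $W=0$ can be decided in deterministic polynomial time.*

*Proof sketch.* Zero width is an identity between rational functions, and its poles can be checked one at a time. See Appendix B.3. □

**Theorem 6 (Dichotomy for Constraint Form).** *The problem $\mathrm{Gap}(s,c)$ is NP-hard if $s>0$ and $c<T(s)$. In every other case it is solvable in polynomial time.*

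*Proof.* If $s>0$ and $c<T(s)$, choose a rational $t\in[0,s)$ with $T(t)\ge c$. Apply Proposition 4 with $\varphi'=\varphi$ and $\varepsilon=s-t$. Proposition 3 handles $c>T(s)$, and Proposition 5 handles $s=0$. Appendix B.4 handles the boundary $c=T(s)$. □

**Corollary 7 (Optimal Additive Error).** *The width can be estimated within $\rho/2$ in polynomial time. Achieving any smaller constant error is NP-hard.*

*Proof.* The estimate $\widehat W-\rho/2$ has this accuracy. An error $\kappa<\rho/2$ would solve $\mathrm{Gap}(s,\rho)$ for $0<s<\rho-2\kappa$. □

*Example 8.* Let the propensities lie in $[0.1,0.9]$, so that $\rho=0.8$. It is NP-hard to tell $W\le0.001$ from $W\ge0.80$. Two linear programs tell $W\le0.001$ from $W\ge0.81$.

### 4.3 THE SIGN OF THE AVERAGE TREATMENT EFFECT

Let $\tau(P)=P(Y=1\mid\mathrm{do}(X=1))-P(Y=1\mid\mathrm{do}(X=0))$.

**Theorem 9 (Certifying Benefit).** *Let $\gamma=1-\beta$ and fix a rational $\kappa>0$. In constraint form, distinguishing $\min_{\mathcal P}\tau\ge\kappa$ from $\min_{\mathcal P}\tau\le0$ takes polynomial time if $\kappa>1-2\beta$, and is NP-hard if $\kappa<1-2\beta$.*

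*Proof sketch.* The envelope errors of the two arms add up to at most $1-2\beta$. The reduction hides a law under which $Y$ is a function of $Z$ alone. See Appendix B.5. □

## 5 THE THRESHOLD FOR MIXTURES OF DOMAINS

A list of domains gives the algorithm more information, because the effect at every extreme point can be read off. We now determine how much this helps.

### 5.1 DEFINITIONS

Consider a stratum made of four types of unit. Type $iy$ has treated outcome $y$. Its propensity is $\gamma$ if $i=0$ and $\beta$ if $i=1$. Let $n=(n_{00},n_{01},n_{10},n_{11})\ge0$ list the *treated* masses of the types, and let $|n|$ be their sum. The population mass and the mass of treated successes are

$$p(n)=\frac{n_{00}+n_{01}}\gamma+\frac{n_{10}+n_{11}}\beta,\qquad a(n)=n_{01}+n_{11}.$$

With $\Delta=1/\beta-1/\gamma$, put

$$L(n)=\frac{n_{01}}\gamma+\frac{n_{11}}\beta,\qquad G(n)=\frac{p(n)a(n)}{|n|},\qquad H(n)=L(n)+\Delta\frac{n_{01}n_{10}}{n_{01}+n_{10}}.$$

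These are the contributions to $\theta$ when the types are kept apart ($L$), when all are pooled ($G$), and when only types $01$ and $10$ are pooled ($H$).

**Definition 10 (Mixture Curve).** Let $\mathcal C\subset\mathbb R^3$ be the convex hull of the compact set $\{(L(n),G(n),H(n)):p(n)=1\}$. For $s\in[0,1]$, define

$$\omega(s)=\max\big\{2H^*-1:\ (L^*,G^*,H^*)\in\mathcal C,\ |2L^*-1|\le s,\ |2G^*-1|\le s\big\}.$$

The program is feasible, since $n=(\gamma/2,\gamma/2,0,0)$ gives the point $(\frac12,\frac12,\frac12)$. It depends only on $\beta$, $\gamma$ and $s$, and its value is nondecreasing in $s$.

### 5.2 MATCHING BOUNDS

**Theorem 11 (Threshold for Mixture Form).** *In mixture form, $\mathrm{Gap}(s,c)$ is solvable in polynomial time if $s=0$ or $c>\omega(s)$. It is NP-hard if $s>0$ and $c<\omega(s)$.*

*Proof sketch.* The algorithm maximizes the concave function $\sum_zH$ over the mixture weights. The reduction builds domains for which the effect of every mixture is a convex combination of prescribed values $L^*,G^*,H^*$. The weight on $H^*$ can be close to one if a formula is satisfiable, and is close to zero for all mixtures otherwise. See Appendices B.6 and B.7. □

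**Proposition 12 (Comparison of the Curves).** *For $0\le s<1$,*

$$\frac{s+T(s)}2\le\omega(s)<T(s),\qquad \omega(s)\le s+\frac{\rho}{2(1-\rho)}.$$

The proof is in Appendix B.8. Listing the domains therefore always helps, but it removes at most half of the gap $T(s)-s$. The factor one half is attained in the limit, since $\omega(0)/T(0)\to1/2$ as $\rho\to0$.

## 6 MINIMAX REGRET FOR EFFICIENT DECISIONS

A decision maker either treats, with utility $2Y-1$, or keeps a status quo with known utility $0$. Put $A=\max\{\psi_{\max},0\}$ and $B=\max\{-\psi_{\min},0\}$. Treating with probability $q$ has worst-case regret

$$\mathrm{Reg}(q)=\max\{(1-q)A,\ qB\}.$$

The minimum over pure rules $q\in\{0,1\}$ is $\min\{A,B\}$. The minimum over $q\in[0,1]$ is $AB/(A+B)$, as in Manski [2007]. An *efficient rule* is a deterministic polynomial-time algorithm that maps a credal set in constraint form to a rational $q$.

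**Theorem 13 (Excess Regret of Efficient Rules).** *There is an efficient pure rule with regret at most $\min\{A,B\}+\rho$. There is an efficient randomized rule with regret at most $AB/(A+B)+\rho/2$. Unless $\mathrm P=\mathrm{NP}$, neither constant can be lowered.*

*Proof sketch.* Both rules use the programs of Proposition 3. A better rule, applied to Proposition 4, would pick a satisfiable formula out of any pair that contains one. See Appendix B.9. □

Mai et al. [2026] obtain a factor of two between the two minimax regrets in a symmetric construction. The factor here concerns the excess over those values, in the worst case over all inputs.

## 7 DISCUSSION

**What unconfoundedness buys.** The optimal algorithm in Theorem 6 uses bounds that survive hidden confounding within $[\beta,\gamma]$. In the worst case, an efficient algorithm therefore gains nothing from knowing that $Z$ removes all confounding. For listed domains, Proposition 12 shows that it can improve on the guarantee of those bounds.

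**Scope.** The lower bounds are worst-case statements in which the number of strata grows. They do not cover particular families such as total-variation balls. We have no closed form for $\omega$, and we leave the boundary $c=\omega(s)$ undecided. For the two-arm effect $\tau$, we determine the threshold for its sign but not the full curve for its width.

## 8 CONCLUSION

Overlap determines how accurately the robust identification width can be computed. The threshold is $T$ for linear constraints and $\omega$ for listed domains, and a convex program attains it in both cases. The same constant $\rho$ gives the optimal additive error for the width, the effect size needed to certify benefit, and the excess regret of efficient decisions.

## References

P. M. Aronow and D. K. K. Lee. Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika*, 100, 2013.

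S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 1998.

M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming*, 69, 1995.

A. Bhaskara, M. Charikar, R. Manokaran, and A. Vijayaraghavan. On quadratic programming with a ratio objective. In *ICALP*, 2012. arXiv:1101.1710.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 1998.

U. Feige and L. Lovász. Two-prover one-round proof systems: their power and their problems. In *STOC*, 1992.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

W. Guo, M. Yin, Y. Wang, and M. I. Jordan. Partial identification with noisy covariates: a robust optimization approach. arXiv:2202.10665, 2022.

H. Mai, H. Nguyen, K. Nguyen, L. Doan, N. Duong, P. Ho, and T. Do. Information-theoretic lower bounds for causal inference under credal uncertainty. In *UAI*, PMLR 337:4252–4271, 2026.

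C. F. Manski. Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics*, 139, 2007.

T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9, 1996.

D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. On the complexity of strong and epistemic credal networks. In *UAI*, 2013.

G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, 10, 1976.

D. Moshkovitz. Parallel repetition from fortification. In *FOCS*, 2014.

M. M. Rahman, Z. Jiang, H. Hasson, and M. Kocaoglu. Uncertainty-aware causal decision making via effect bound decomposition. arXiv:2601.22736, 2026.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27, 1998.

A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13, 1979.

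Z. Tan. A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101, 2006.

M. Zaffalon, A. Antonucci, R. Cabañas, D. Huber, and D. Azzimonti. Efficient computation of counterfactual bounds. arXiv:2307.08304, 2023.

# Supplementary Material

## A BACKGROUND

### A.1 LABEL COVER

An instance is a biregular bipartite multigraph $(U,V,E)$ with a map $\pi_e:[R]\to[R']$ on each edge. A labeling gives each $v\in V$ a label in $[R]$ and each $u\in U$ a label in $[R']$. It satisfies $e=(u,v)$ if $\pi_e$ sends the label of $v$ to the label of $u$.

**Theorem 14 (Arora et al., 1998; Raz, 1998; regular form as in Feige, 1998).** *For every $\eta>0$ there are constants $R,R'$ and a polynomial-time map from 3-CNF formulas to instances with the following property. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\eta$ fraction of the edges.*

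By duplicating labels, we may assume $R\ge1/\eta$.

### A.2 A POLYTOPE OF FRACTIONAL LABELINGS

Fix a rational $m\in(0,1)$. Draw $v\in V$ uniformly, and let $S\subseteq[R]$ contain each label independently with probability $m$. For a family $x=(x_v)_{v\in V}$ of distributions on $[R]$, put $\xi=x_v(S)$. Then $\mathbb E\xi=m$.

**Lemma 15.** *From a formula $\varphi$ one can compute homogeneous linear equations that define a nonempty set $\mathcal X_\varphi$ of such families, with two properties. If $\varphi$ is satisfiable, then $\xi\in\{0,1\}$ surely for some $x\in\mathcal X_\varphi$. Otherwise, $\mathbb E|\xi-m|\le\sqrt\eta/2$ for every $x\in\mathcal X_\varphi$.*

*Proof.* For each $u$, require that the image of $x_v$ under $\pi_e$ be the same distribution $\nu_u$ for all edges $e=(u,v)$. A labeling that satisfies every edge gives a solution made of point masses, for which $\xi\in\{0,1\}$.

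Suppose $\varphi$ is unsatisfiable and $x$ is a solution. Draw independent labels from the $x_v$ and the $\nu_u$. The edge $(u,v)$ is satisfied with probability $\|\nu_u\|_2^2\ge\|x_v\|_2^2$. Hence $\mathbb E\|x_v\|_2^2\le\eta$, and

$$\operatorname{Var}\xi=m(1-m)\,\mathbb E\|x_v\|_2^2\le\eta/4.$$

If there is no solution, linear programming detects this, and $\varphi$ is unsatisfiable. In that case use instead the equations that make every $x_v$ uniform, so that $\|x_v\|_2^2=1/R\le\eta$. □

## B FULL PROOFS

### B.1 PROOF OF LEMMA 2

**Step 1: One stratum.** Rescale a nonempty stratum to mass one and drop its index. Put $\mu=a/(a+b)$ and $\bar\mu=\min\{a/\beta,1-b/\gamma\}$. Overlap gives $\mu\le a/\beta$ and $1-\mu\ge b/\gamma$, so $\mu\le\bar\mu\le1$. Since $a\ge\beta\bar\mu$ and $b\le\gamma(1-\bar\mu)$,

$$2\mu-1=\frac{a-b}{a+b}\ \ge\ \frac{\beta\bar\mu-\gamma(1-\bar\mu)}{\beta\bar\mu+\gamma(1-\bar\mu)}=T^{-1}(2\bar\mu-1). \tag{3}$$

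For $0<\bar\mu<1$, equality holds exactly when $(a,b)=(\beta\bar\mu,\gamma(1-\bar\mu))$.

**Step 2: Average.** By (3) and Jensen's inequality,

$$\psi\le\psi^+\le\sum_zp_zT(2\mu_z-1)\le T(\psi).$$

Exchanging $a_z$ and $b_z$ sends $(\psi,\psi^+)$ to $(-\psi,-\psi^-)$, which gives the second chain.

**Step 3: Equality.** If $(\psi,\psi^+)=(t,T(t))$, strict concavity forces $2\mu_z-1=t$ in every nonempty stratum, and (3) must be tight there. Thus $\bar\mu_z=m$ and (1) holds. The converse follows by substitution. □

### B.2 PROOF OF PROPOSITION 4

**Step 1: Construct the set.** Let $m=(1+T(t))/2$, and choose $\eta$ with $(\gamma/\beta)\sqrt\eta\le\varepsilon$. Let $Z=(v,S,v',S')$ consist of independent draws as in Appendix A.2, one pair for each formula. There are polynomially many strata, since $R$ is constant.

Take $\lambda\in[0,1]$, $x\in\mathcal X_\varphi$ and $x'\in\mathcal X_{\varphi'}$, and put $\xi=x_v(S)$ and $\xi'=x'_{v'}(S')$. Given $Z$, let the probabilities of $(X,Y)=(1,1)$ and $(1,0)$ be

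$$a=\lambda\beta\xi+(1-\lambda)\gamma(1-\xi'),\qquad b=\lambda\gamma(1-\xi)+(1-\lambda)\beta\xi'.$$

Give the remaining mass to $(0,0)$. Then $a+b\in[\beta,\gamma]$. Let $\mathcal P$ be the set of all these laws.

**Step 2: Describe it by equations.** The cell probabilities are affine in $\tilde x=\lambda x$ and $\tilde x'=(1-\lambda)x'$. These pairs are exactly the nonnegative solutions of the two homogeneous systems together with $\tilde x_v([R])+\tilde x'_{v'}([R])=1$ for all $v,v'$.

At $(S,S')=(\{l\},[R])$ we have $a=\beta\tilde x_v(l)$. At $(S,S')=([R],\{l\})$ we have $b=\beta\tilde x'_{v'}(l)$. So each variable is a known positive multiple of a cell probability. Substituting these multiples describes $\mathcal P$ inside the simplex by linear equations.

**Step 3: Analyze one stratum.** Write $F(\xi,\xi')=(a-b)/(a+b)$, so that $\psi=\mathbb EF(\xi,\xi')$. Then

$$\partial_\xi F=\frac{2\lambda(\gamma a+\beta b)}{(a+b)^2}\in\Big[0,\frac{2\gamma}\beta\Big],\qquad \partial_{\xi'}F=-\frac{2(1-\lambda)(\beta a+\gamma b)}{(a+b)^2}.$$

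As $\xi'$ grows, $\beta a+\gamma b$ stays constant and $a+b$ does not increase. Hence $F$ is concave in $\xi'$. The identity in (3) gives $F(m,m)=(2\lambda-1)t\le t$.

**Step 4: Conclude.** Suppose $\varphi$ is unsatisfiable. Independence of $\xi$ and $\xi'$, Jensen's inequality and Lemma 15 give

$$\psi\le\mathbb EF(\xi,m)\le t+\frac{2\gamma}\beta\,\mathbb E|\xi-m|\le t+\varepsilon,$$

whatever $\varphi'$ is. If $\varphi$ is satisfiable, take $\lambda=1$ and an $x$ with $\xi\in\{0,1\}$. Then $F=2\xi-1$, so $\psi=2m-1=T(t)$. This proves (i).

The substitution $(\lambda,\xi,\xi')\mapsto(1-\lambda,\xi',\xi)$ exchanges $a$ and $b$, which proves (ii). □

### B.3 PROOF OF PROPOSITION 5

**Step 1: Pass to a rational identity.** By linear programming, find rational $P_1,\dots,P_d\in\mathcal P$ that span its affine hull [Grötschel et al., 1988]. For $t\in\mathbb R^d$, let $p_z(t)$, $a_z(t)$ and $\ell_z(t)$ be the linear forms giving $p_z$, $a_z$ and $a_z+b_z$ at $\sum_it_iP_i$.

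If $\ell_z\equiv0$, overlap makes stratum $z$ empty throughout $\mathcal P$, and we discard it. The other forms $\ell_z$ are positive on the open positive orthant. We claim that $W=0$ if and only if

$$\sum_z\frac{p_z(t)a_z(t)}{\ell_z(t)}=\theta(P_1)\sum_it_i \tag{4}$$

as rational functions.

If $W=0$, homogeneity gives (4) on the open orthant, and hence identically. Conversely, (4) gives $\theta=\theta(P_1)$ at all points of $\mathcal P$ where no $\ell_z$ vanishes. These points are dense in $\mathcal P$, and $\theta$ is continuous under overlap.

**Step 2: Test the identity.** Group the terms with proportional denominators. The left side becomes $\sum_jQ_j/\bar\ell_j$, with quadratic forms $Q_j$ and pairwise nonproportional linear forms $\bar\ell_j$.

If this sum is a polynomial, clearing denominators shows that $\bar\ell_j$ divides $Q_j\prod_{i\ne j}\bar\ell_i$. Nonzero linear forms are prime, so $\bar\ell_j$ divides $Q_j$. Thus (4) holds exactly when each $Q_j/\bar\ell_j$ is a linear form and these forms sum to the right side. Both conditions are checked by solving linear systems of polynomial size. □

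### B.4 THE BOUNDARY CASE OF THEOREM 6

Let $c=T(s)$. Proposition 3 decides the instance unless $\widehat W=c$, so assume this equality. Let $\mathcal F$ be the polytope of maximizers of $\theta^+$ over $\mathcal P$. With $4K$ linear programs, test whether (1), with $t=s$, holds throughout $\mathcal F$.

Suppose $W\le s$. Then $W=s$, and the last two inequalities of (2) are tight. Strict concavity gives $\psi_{\max}=s$, and also $\max\psi^+=T(s)$. Every $P\in\mathcal F$ then satisfies $T(s)=\psi^+(P)\le T(\psi(P))\le T(s)$. By Lemma 2, the test succeeds.

Suppose $W\ge c$. Then $W=\widehat W$, so a maximizer of $\theta$ belongs to $\mathcal F$ and has $\psi=\psi^+$. Since $s\ne T(s)$, it violates (1), and the test fails. □

### B.5 PROOF OF THEOREM 9

Here $\rho=\gamma-\beta=1-2\beta$, and both arms have propensities in $[\beta,\gamma]$.

**Algorithm.** In a stratum of unit mass, consider an arm with propensity $e$ and outcome mean $\mu$. Its upper envelope exceeds $\mu$ by

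$$\min\Big\{\mu\frac{e-\beta}\beta,\ (1-\mu)\frac{\gamma-e}\gamma\Big\}\le\frac{(e-\beta)(\gamma-e)}{\rho e}=\frac{e(1-e)-\beta\gamma}{\rho e}.$$

The inequality follows by choosing $\mu$ to make the two terms equal. By symmetry, the lower envelope obeys the same bound. Adding the bounds at $e$ and $1-e$ gives

$$\frac1\rho\Big(1-\frac{\beta\gamma}{e(1-e)}\Big)\le\frac{1-4\beta\gamma}\rho=\rho.$$

Let $\tau^-$ be the lower envelope for the treated arm minus the upper envelope for the control arm. Then $\tau-\rho\le\tau^-\le\tau$, and $\min_{\mathcal P}\tau^-$ is a linear program. When $\kappa>\rho$, its value is positive in the first case and nonpositive in the second.

**Hardness.** Apply Lemma 15 with $m=1/2$ and $Z=(v,S)$. Give $(X,Y)=(1,1),(0,1),(1,0),(0,0)$ the conditional probabilities

$$\gamma\xi,\qquad\beta\xi,\qquad\beta(1-\xi),\qquad\gamma(1-\xi).$$

As $x$ ranges over $\mathcal X_\varphi$, this defines a credal set in constraint form that satisfies overlap. The effect in a stratum is

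$$\frac{\gamma\xi}{\gamma\xi+\beta(1-\xi)}-\frac{\beta\xi}{\beta\xi+\gamma(1-\xi)}.$$

It vanishes at $\xi\in\{0,1\}$, equals $\rho$ at $\xi=1/2$, and is $(2\gamma/\beta)$-Lipschitz. So a satisfiable formula gives a law with $\tau=0$. An unsatisfiable one gives $\tau\ge\rho-(\gamma/\beta)\sqrt\eta$ throughout the set, which is at least $\kappa$ for small $\eta$. □

### B.6 PROOF OF THEOREM 11: THE ALGORITHM

Proposition 5 covers $s=0$, so assume $c>\omega(s)$.

**Step 1: Two identities.** Partition the types into the blocks $\{00\}$, $\{11\}$ and $\{01,10\}$. Let $n_{\mathcal B}$ be $n$ with the entries outside block $\mathcal B$ set to zero. Direct expansion gives

$$G(n)=L(n)+\Delta\frac{n_{01}n_{10}-n_{00}n_{11}}{|n|},\qquad H(n)=\sum_{\mathcal B}G(n_{\mathcal B}). \tag{5}$$

It follows that $L$ and $G$ are nonnegative and that $\max\{L,G\}\le H\le p$. All these functions are homogeneous of degree one.

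**Step 2: Refine the domains.** For a nonempty stratum of a domain $P_j$, choose $\sigma\in[0,1]$ with $p_z/(a_z+b_z)=(1-\sigma)/\gamma+\sigma/\beta$. Set

$$n^j_z=\big((1-\sigma)b_z,\ (1-\sigma)a_z,\ \sigma b_z,\ \sigma a_z\big).$$

Set $n_z^j=0$ for an empty stratum. This vector reproduces $p_z$, $a_z$ and $a_z+b_z$, and it satisfies $L=G$ by (5). For mixture weights $\lambda$, put $n_z(\lambda)=\sum_j\lambda_jn^j_z$. Then

$$\sum_zL(n_z(\lambda))=\sum_j\lambda_j\theta(P_j),\qquad\sum_zG(n_z(\lambda))=\theta\Big(\sum_j\lambda_jP_j\Big).$$

Both numbers lie in $[\theta_{\min},\theta_{\max}]$.

**Step 3: Bound the relaxation.** Let $H_1=\max_\lambda\sum_zH(n_z(\lambda))$. Let $H_0$ be the same quantity after replacing $Y$ by $1-Y$. Since $H\ge G$, the number $\widetilde W=H_1+H_0-1$ is at least $W$.

At each of the two maximizers, the totals of $(L,G,H)$ form a point of $\mathcal C$, by homogeneity. Its first two coordinates lie in $[\theta_{\min},\theta_{\max}]$ in one case and in $[1-\theta_{\max},1-\theta_{\min}]$ in the other. The midpoint of the two points therefore has its first two coordinates within $W/2$ of $1/2$. Its third coordinate is $(1+\widetilde W)/2$. Hence

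$$W\le\widetilde W\le\omega(W).$$

**Step 4: Compute it.** For $x,y\ge0$,

$$\frac{xy}{x+y}=\min_{t\in[0,1]}\{t^2x+(1-t)^2y\}.$$

Restricting $t$ to multiples of $1/N$ raises the minimum by at most $(x+y)/(4N^2)$. So linear programs approximate $\widetilde W$ to any fixed accuracy. This separates $\widetilde W\le\omega(s)$ from $\widetilde W\ge c$. □

### B.7 PROOF OF THEOREM 11: HARDNESS

**Step 1: Choose the constants.** Take a maximizer for $\omega(s)$ and move it slightly toward $(\frac12,\frac12,\frac12)$. By homogeneity and continuity, there are $\varepsilon\in(0,1/2)$ and nonzero rational vectors $n^1,\dots,n^J\ge0$ with $\sum_jp(n^j)=1$ whose totals satisfy

$$|L^*-\tfrac12|,\ |G^*-\tfrac12|\le\frac s2-\varepsilon,\qquad H^*\ge\frac{1+c}2+\varepsilon.$$

All three totals lie in $[0,1]$. Put $M=\sum_j|n^j|$. Choose an integer $k\ge1/\varepsilon$, and then $\eta$ and an integer $D$ with $k(\sqrt\eta+1/D)\le\varepsilon$. Apply Theorem 14 to the formula $\varphi$.

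**Step 2: Draw a table of types.** Pick $j$ with probability $|n^j|/M$. Given $j$, fill the columns $h\in[R']$ of a $k\times R'$ table independently. For each column, pick a block $\mathcal B$ with probability $|n^j_{\mathcal B}|/|n^j|$, and then draw its $k$ entries independently from $n^j_{\mathcal B}/|n^j_{\mathcal B}|$.

Let $r_{ih}\in\{1/\gamma,1/\beta\}$ and $y_{ih}\in\{0,1\}$ be the inverse propensity and the outcome of entry $(i,h)$. Then $M\,\mathbb Er_{ih}=1$, and by (5),

$$M\,\mathbb E[r_{ih}y_{i'h'}]=\begin{cases}L^*&h=h',\ i=i',\\ H^*&h=h',\ i\ne i',\\ G^*&h\ne h'.\end{cases} \tag{6}$$

**Step 3: Define the domains.** A *query* at $u\in U$ consists of a uniform edge $e=(u,v)$ at $u$, a uniform position $d\in[D]$, and a tuple $\mathbf v\in V^D$ that is uniform subject to $\mathbf v_d=v$.

Draw a uniform $u$, then $k$ conditionally independent queries $(e_i,d_i,\mathbf v^i)$ at $u$, and independently a table. By biregularity, each $\mathbf v^i$ is uniform on $V^D$. A stratum $z$ is an outcome of this experiment, and $\Pr(z)$ denotes its probability.

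There is one domain for each pair $(\mathbf v,\mathbf l)\in V^D\times[R]^D$. With $h_i=\pi_{e_i}(\mathbf l_{d_i})$, its masses are

$$(p_z,\ a_z+b_z,\ a_z)=\Pr(z)\,\frac{M|V|^D}k\sum_{i:\,\mathbf v^i=\mathbf v}(r_{ih_i},\ 1,\ y_{ih_i}).$$

Untreated units have $Y=0$. The masses $p_z$ sum to one because $M\,\mathbb Er_{ih}=1$. Overlap holds because $r_{ih}\in[1/\gamma,1/\beta]$. There are polynomially many domains and strata.

**Step 4: Evaluate an arbitrary mixture.** Write the mixture weights as $f(\mathbf v)x_{\mathbf v}(\mathbf l)/|V|^D$, where $f\ge0$ has mean one and each $x_{\mathbf v}$ is a distribution on $[R]^D$. Put $f_i=f(\mathbf v^i)$, and let $\nu_i$ be the law of $\pi_{e_i}(\mathbf l_{d_i})$ under $\mathbf l\sim x_{\mathbf v^i}$. With $w_{ih}=f_i\nu_i(h)$,

$$\theta=\frac Mk\,\mathbb E\left[\frac{\big(\sum_{i,h}w_{ih}r_{ih}\big)\big(\sum_{i,h}w_{ih}y_{ih}\big)}{\sum_if_i}\right].$$

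The $w_{ih}$ do not depend on the table. Averaging over the table with (6) gives

$$\theta=\alpha_LL^*+\alpha_GG^*+\alpha_HH^*.$$

The coefficients are nonnegative and sum to $k^{-1}\mathbb E\sum_if_i=1$. By symmetry among the queries,

$$\alpha_H=(k-1)\,\mathbb E\left[\frac{f_1f_2\langle\nu_1,\nu_2\rangle}{\sum_if_i}\right]\le k\,\mathbb E\big[\min\{f_1,f_2\}\langle\nu_1,\nu_2\rangle\big]. \tag{7}$$

**Step 5: The satisfiable case.** Take $f\equiv1$, and let $x_{\mathbf v}$ be the point mass given by a labeling that satisfies every edge. Each $\nu_i$ is then the point mass at the label of $u$. So $\alpha_H=1-1/k$, and $\theta\ge H^*-1/k\ge(1+c)/2$.

**Step 6: The unsatisfiable case.** We need two bounds. The first is

$$\mathbb E\langle\nu_1,\nu_2\rangle\le\eta. \tag{8}$$

To prove it, label each $u$ by a draw from $\bar\nu_u=\mathbb E[\nu_1\mid u]$. Independently, label each $v$ as follows: draw $d$, draw $\mathbf v$ subject to $\mathbf v_d=v$, draw $\mathbf l\sim x_{\mathbf v}$, and output $\mathbf l_d$. The expected fraction of satisfied edges is $\mathbb E\|\bar\nu_u\|_2^2=\mathbb E\langle\nu_1,\nu_2\rangle$. This gives (8).

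The second bound controls mixtures that concentrate on few tuples. For every $Q\subseteq V^D$ of density $\delta$,

$$\Pr(\mathbf v^1\in Q,\ \mathbf v^2\in Q)\le\delta^2+\delta/D. \tag{9}$$

To prove it, let $g_d(v)=\Pr(\mathbf v\in Q\mid\mathbf v_d=v)$ for uniform $\mathbf v$. The functions $g_d(\mathbf v_d)-\delta$ are the projections of $\mathbf 1_Q$ onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_d\operatorname{Var}g_d\le\delta$. By conditional independence and Jensen's inequality, the left side of (9) is

$$\mathbb E\Big[\big(\mathbb E[g_d(v)\mid u]\big)^2\Big]\le\mathbb E\big[g_d(v)^2\big]\le\delta^2+\delta/D.$$

Now let $\delta_t$ be the density of $\{f>t\}$, so that $\int_0^\infty\delta_t\,dt=1$. Since $0\le\langle\nu_1,\nu_2\rangle\le1$, the bounds (8) and (9) give

$$\mathbb E\big[\min\{f_1,f_2\}\langle\nu_1,\nu_2\rangle\big]\le\int_0^\infty\min\{\eta,\ \delta_t^2+\delta_t/D\}\,dt\le\sqrt\eta+1/D.$$

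The last step uses $\min\{\eta,\delta_t^2\}\le\sqrt\eta\,\delta_t$. By (7), $\alpha_H\le\varepsilon$. Every mixture therefore has $|\theta-1/2|\le s/2$.

**Step 7: Symmetrize.** Add a second copy of all the domains, on a disjoint set of strata and with $Y$ replaced by $1-Y$. The effect of any mixture is then a convex combination of $\theta'$ and $1-\theta''$, where $\theta'$ and $\theta''$ are effects of mixtures of the original domains. So $W\ge c$ if $\varphi$ is satisfiable, and $W\le s$ otherwise. □

### B.8 PROOF OF PROPOSITION 12

**Lower bound.** Put $\mu=(1+s)/2$. For $w\in(0,1)$, take

$$n=\big(\gamma(1-w)(1-\mu),\ \gamma(1-w)\mu,\ \beta w(1-\mu),\ \beta w\mu\big).$$

Then $p(n)=1$, $L=G=\mu$, and

$$H-\mu=(\gamma-\beta)\Big[\frac{\beta}{(1-w)\mu}+\frac{\gamma}{w(1-\mu)}\Big]^{-1}.$$

The minimum of the bracket over $w$ is $\big(\sqrt{\beta/\mu}+\sqrt{\gamma/(1-\mu)}\big)^2$. Hence

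$$\omega(s)-s\ge\frac{(\gamma-\beta)(1-s^2)}{\big(\sqrt{\beta(1-s)}+\sqrt{\gamma(1+s)}\big)^2}\ge\frac{(\gamma-\beta)(1-s^2)}{2\,[\beta(1-s)+\gamma(1+s)]}=\frac{T(s)-s}2.$$

**Additive upper bound.** Let $|n|=1$ and $q=n_{01}+n_{10}>0$. By (5),

$$\frac{2H-L-G}{\Delta}=n_{01}n_{10}\Big(\frac2q-1\Big)+n_{00}n_{11}\le\frac{2q-q^2}4+\frac{(1-q)^2}4=\frac14.$$

The case $q=0$ follows by continuity. In general $|n|\le\gamma p(n)$, so every point of $\mathcal C$ satisfies

$$2H^*-L^*-G^*\le\frac{\gamma\Delta}4=\frac\rho{2(1-\rho)}.$$

The bound follows because feasible points have $L^*+G^*\le1+s$.

**Strict inequality.** Suppose $\omega(s)\ge T(s)$, and put $m=(1+T(s))/2$. Then some finite family of vectors $n$, of total population mass one, has $L^*,G^*\le(1+s)/2<m$ and $H^*\ge m$. View these vectors as the strata of a law, which has $\theta=G^*$.

On each block, $G$ is at most both linear functions in the definition of $\theta^+$. Summing over blocks with (5) gives $\theta^+\ge H^*$. Thus $\psi\le s$ and $\psi^+\ge T(s)$, so Lemma 2 forces (1) with $t=s$.

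In each stratum, (1) gives $a/\beta+b/\gamma=p$, which means $n_{01}=n_{10}$. Then

$$H=L+\frac{\Delta n_{01}}2=\frac{L+a/\beta}2.$$

Summing over strata gives $H^*=(L^*+m)/2<m$, a contradiction. □

### B.9 PROOF OF THEOREM 13

**Upper bounds.** Compute $\hat A=\max\{\max_{\mathcal P}\psi^+,0\}$ and $\hat B=\max\{-\min_{\mathcal P}\psi^-,0\}$. Lemma 2 gives $A\le\hat A\le T(A)\le A+\rho$, and likewise for $B$.

The pure rule treats exactly when $\hat B\le\hat A$. Its regret is at most $\min\{\hat A,\hat B\}\le\min\{A,B\}+\rho$.

For the randomized rule, put $A_0=\max\{\hat A-\rho,0\}$ and $B_0=\max\{\hat B-\rho,0\}$. Then $A\in[A_0,A_0+\rho]$ and $B\in[B_0,B_0+\rho]$. Take

$$q=\frac{A_0+\rho/2}{N},\qquad N=A_0+B_0+\rho.$$

Since $B\ge B_0$ and $A+B_0\le N$,

$$(1-q)A=\frac{AB_0}N+\frac\rho2\cdot\frac AN\le\frac{AB}{A+B}+\frac\rho2.$$

The bound on $qB$ is symmetric.

**Lower bounds.** Suppose an efficient rule guarantees excess regret $\kappa$, where $\kappa<\rho$ in the pure case and $\kappa<\rho/2$ in the randomized case. Choose $\varepsilon>0$ so that $\kappa+\varepsilon$ obeys the same strict inequality. Apply Proposition 4 with $t=0$.

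If $\varphi$ is satisfiable and $\varphi'$ is not, then $A\ge\rho$ and $B\le\varepsilon$. Both minimax values are at most $\varepsilon$, so $(1-q)\rho\le\kappa+\varepsilon$. In either case this forces $q>1/2$. Symmetrically, $q<1/2$ if only $\varphi'$ is satisfiable.

Comparing $q$ with $1/2$ therefore selects a satisfiable formula from any pair that contains one. Given a formula, set one variable in both ways, keep the selected restriction, and repeat. The final assignment satisfies the formula whenever any assignment does. Hence $\mathrm P=\mathrm{NP}$. □
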